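# Tail asymmetry of linear combinations and a copula-based characterization of multivariate regular variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We apply the copula-based measure of tail asymmetry of Kato, Yoshiba and Eguchi to all pairs of linear combinations of a random vector. Our main theorem concerns the tail dependence coefficients that govern the limit of this measure. A random vector with a finite moment of some positive order is regularly varying, with a spectral measure not carried by a closed half-space, if and only if all these coefficients exist and those of nearby combinations are positive. The moment condition can be replaced by a condition on the coefficients, so that information about copulas alone forces power-law margins. The coefficients determine the tail index and the spectral measure, whether or not the index is an integer. In particular, the lower and upper coefficients agree for all pairs exactly when the spectral measure is symmetric. Corresponding determination results are given for finite thresholds and for tail orders under light tails.

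*Keywords:* Cramér–Wold device; Extreme value theory; Spectral measure; Tail dependence coefficient; Tail order.

## 1 Introduction

Joint extremes are commonly described in two ways. The copula approach discards the margins and summarizes a pair of variables by tail dependence coefficients or tail orders (Joe, 2014). Multivariate regular variation keeps the original scale and describes a heavy-tailed vector by a tail index and a spectral measure (Resnick, 2007). The second description looks much richer, since any copula can be combined with any margins.

A recurring question in finance is whether joint losses are more likely than joint gains. Kato, Yoshiba and Eguchi (2020) measure this by the logarithm $\alpha(u)$ of the ratio of the upper and lower corner probabilities of a copula. They express its limit $\alpha(0)$ through tail dependence coefficients and tail orders. For a vector $X$ they suggest the matrix formed from all pairs of coordinates. This matrix can miss a great deal: it vanishes when the coordinates are independent, however skewed they are. Investors, moreover, hold linear combinations of the coordinates. Two questions arise. Does every asymmetry of $X$ appear in the copula of some pair of linear combinations? And what does it say about $X$ if the limits behind $\alpha(0)$ exist for all these pairs?

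Partial answers are known. Hult and Lindskog (2002) related tail dependence to regular variation within the elliptical class; see also Schmidt (2002). For general distributions, Basrak, Davis and Mikosch (2002) proved that the univariate tails of linear combinations characterize regular variation when the index is not an integer. This fails for integer indices (Hult and Lindskog, 2006a; Boman and Lindskog, 2009).

This paper answers both questions. The main result, Theorem 3, characterizes non-degenerate multivariate regular variation by the tail dependence coefficients of linear combinations. It assumes no density, no symmetry and no form for the margins, and it covers every positive index. The coefficients also identify the index and the spectral measure, so $\alpha(0)$ detects every asymmetry of the limiting tail. We further show that tail orders determine the convex limit set of a light-tailed density, and that $\alpha(u)$ vanishes for all pairs only if a regular density is centrally symmetric.

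Section 2 defines the measure for linear combinations and treats finite thresholds. Section 3 contains the results on limits. Section 4 gives examples, including some that show why the hypotheses are needed. Section 5 compares the results with earlier ones, and Section 6 lists open questions. The proofs follow in the Supplementary Material.

In what follows, $X$ is a random vector in $\mathbb R^d$, $d\ge2$, such that $a\cdot X$ has a continuous distribution function for every $a\neq0$. Weight vectors $a,b$ are nonzero and may have entries of either sign. We write $|x|$ for the Euclidean norm, $G(y)=\mathbb P(|X|>y)$ and $z_+=\max(z,0)$.

## 2 Definition and basic properties

For $0<u<1$ let $Q(a,u)=\inf\{y:\mathbb P(a\cdot X>y)\le u\}$. Then $\mathbb P\{a\cdot X>Q(a,u)\}=u$, and $Q(a,u)>y$ holds if and only if $\mathbb P(a\cdot X>y)>u$.

**Definition 1.** For $0<u\le1/2$ put
$$D_{a,b}(u)=\mathbb P\{a\cdot X>Q(a,u),\ b\cdot X>Q(b,u)\},\qquad \alpha_{a,b}(u)=\log\frac{D_{a,b}(u)}{D_{-a,-b}(u)}, \tag{1}$$
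with the convention $\log(0/0)=0$.

If $C$ is the copula of $(a\cdot X,b\cdot X)$, then $D_{-a,-b}(u)=C(u,u)$ and $D_{a,b}(u)=2u-1+C(1-u,1-u)$. Thus $\alpha_{a,b}$ is the measure of Kato et al. (2020) for this pair. It uses only the diagonal of $C$.

**Proposition 1.**

(i) $D_{a,b}$ is unchanged if $a$ or $b$ is multiplied by a positive number, or if $X$ is replaced by $cX+x_0$ with $c>0$.

(ii) Replacing $X$ by $-X$ turns $D_{a,b}$ into $D_{-a,-b}$.

(iii) If $s,t\ge0$, $sa+tb\ne0$ and $D_{a,b}(u)>v>0$, then $Q(sa+tb,v)\ge sQ(a,u)+tQ(b,u)$.

The first two properties are immediate. The third holds because $(sa+tb)\cdot X>sQ(a,u)+tQ(b,u)$ on the event in (1).

Call a density $f$ *regular* if it is positive and continuous and $f(x)\le\bar f(|x|)$, where $\bar f$ is bounded and nonincreasing and $\bar f(|x|)$ is integrable over $\mathbb R^d$. For such densities, the invariance in Proposition 1(i) is the only information that the diagonals lose.

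**Theorem 1.** Let $X$ and $X'$ have regular densities and let $0<\varepsilon<1/2$. Suppose that they have the same values $D_{a,b}(u)$ for all $a,b$ and all $u\in(1/2-\varepsilon,1/2]$. Then $X'\overset d=cX+x_0$ for some $c>0$ and $x_0\in\mathbb R^d$.

Consequently, $\alpha_{a,b}(u)=0$ for all $a,b,u$ if and only if $X$ is centrally symmetric about some point.

## 3 Limits of the measure

When the limits exist, write
$$\lambda(a,b)=\lim_{u\downarrow0}\frac{D_{a,b}(u)}u,\qquad \alpha_{a,b}(0)=\lim_{u\downarrow0}\alpha_{a,b}(u).$$
The upper and lower tail dependence coefficients of $(a\cdot X,b\cdot X)$ are $\lambda(a,b)$ and $\lambda(-a,-b)$. If at least one is positive, $\alpha_{a,b}(0)$ is the logarithm of their ratio (Kato et al., 2020, Theorem 1).

We consider measures on $\mathbb R^d\setminus\{0\}$ that are finite outside every neighbourhood of the origin. Convergence of such measures means convergence of the integrals of bounded continuous functions that vanish near the origin.

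The vector $X$ is *regularly varying* with index $\nu>0$ and spectral measure $S$, a probability measure on the unit sphere, if as $y\to\infty$
$$\mu_y:=\frac{\mathbb P(X/y\in\cdot)}{G(y)}\to\mu,\qquad\text{where}\quad \mu\{|x|>\rho,\ x/|x|\in B\}=\rho^{-\nu}S(B). \tag{2}$$
Put $h(a)=\{\int(a\cdot\omega)_+^\nu S(d\omega)\}^{1/\nu}$. We call $S$ *non-degenerate* if $h(a)>0$ for all $a\neq0$. Equivalently, $S$ is not carried by a closed half-space whose boundary contains the origin.

Nearly opposite weights play a special role. In a plane $E\subset\mathbb R^d$ through the origin, with a fixed orthonormal basis, let $e(\psi)=(\cos\psi,\sin\psi)$ and $n(\psi)=e(\psi+\pi/2)$. Denote the pair $(n(\psi),-n(\psi+\theta))$ by $[\psi,\theta]$, and put
$$\Lambda_E(\theta)=\int_0^{2\pi}\lambda[\psi,\theta]\,d\psi .$$

Our first result on limits says that the coefficients retain all the information in (2).

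**Theorem 2.** Let $X$ be regularly varying with index $\nu>0$ and non-degenerate spectral measure $S$.

(i) All the coefficients exist, and
$$\lambda(a,b)=\int\min\left\{\frac{(a\cdot\omega)_+}{h(a)},\frac{(b\cdot\omega)_+}{h(b)}\right\}^\nu S(d\omega). \tag{3}$$

(ii) The function (3) determines $\nu$ and $S$. In particular, in every plane $E$,
$$\nu=\lim_{\theta\downarrow0}\frac{\log\Lambda_E(\theta)}{\log\theta}-1 .$$

(iii) $S$ is invariant under $\omega\mapsto-\omega$ if and only if $\alpha_{a,b}(0)=0$ for every pair with $\lambda(a,b)+\lambda(-a,-b)>0$.

Formula (3) is standard; the content of the theorem lies in (ii) and (iii). If $d=2$ and $S$ has a positive continuous density $f_S$ with respect to the angle, the proof also gives
$$\lim_{\theta\downarrow0}\alpha_{[\psi,\theta]}(0)=\log\frac{f_S(\psi)}{f_S(\psi+\pi)}. \tag{4}$$
So the limiting measure compares the spectral density at antipodal points.

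Theorem 2 assumes regular variation. The main result shows that the coefficients force it.

**Theorem 3.** Consider the following two conditions.

- (A) The limit $\lambda(a,b)$ exists for all $a,b$.
- (B) There is $\eta>0$ such that $\lambda(a,b)>0$ whenever the angle between $a$ and $b$ is less than $\eta$.

The following statements are equivalent.

(i) $X$ is regularly varying with a positive index and a non-degenerate spectral measure.

(ii) (A) and (B) hold, and $\mathbb E|X|^p<\infty$ for some $p>0$.

(iii) (A) and (B) hold, and $\liminf_{\theta\downarrow0}\Lambda_E(\theta)/\theta=0$ in every plane $E$.

Statement (iii) refers only to the diagonals of bivariate copulas. It nevertheless implies that all linear combinations have regularly varying tails with a common index. No continuity of $\lambda$ and no uniformity in (A) are assumed.

The proof has three parts. First, Proposition 1(iii), applied around a circle of weights, shows that (B) forces heavy tails of comparable size in all directions. Second, the event defining $D_{[\psi,\theta]}(u)$ is a thin wedge far from the origin, whose apex moves as $u$ changes. Condition (A) therefore becomes a scaling relation along rays, which makes every subsequential limit of $\mu_y$ homogeneous. Third, Theorem 2 shows that these limits coincide.

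For light tails the coefficients often vanish, and one turns to the tail order
$$\kappa(a,b)=\lim_{u\downarrow0}\frac{\log D_{a,b}(u)}{\log u}.$$
Let $K$ be a compact convex set with the origin in its interior. Write $\|x\|_K=\min\{\tau\ge0:x\in\tau K\}$ and $h_K(a)=\max_{x\in K}a\cdot x$.

**Theorem 4.** Suppose that $X$ has a density with $-\log f(x)\sim\|x\|_K^\beta$ as $|x|\to\infty$, where $\beta>0$. For linearly independent $a,b$,
$$\kappa(a,b)=\max_{s,t\ge0,\ s+t=1}\left\{\frac{sh_K(a)+th_K(b)}{h_K(sa+tb)}\right\}^\beta. \tag{5}$$
The function (5) determines $\beta$, and it determines $K$ up to a dilation. If $K=-K$, the lower and upper tail orders agree for every such pair. Otherwise $\alpha_{a,b}(0)=\infty$ for some pair.

## 4 Values of the measure for some distributions

### 4.1 Distributions with symmetric tails

For a multivariate $t$ distribution with $\nu$ degrees of freedom, all the measures $\alpha_{a,b}$ vanish and Theorem 3(iii) holds. Now let $X$ be any vector whose linear combinations have the same tail dependence coefficients as this distribution. By Theorems 2 and 3, $X$ is regularly varying with index $\nu$ and has the spectral measure of the $t$ distribution. No assumption on the moments of $X$ is needed. Thus the degrees of freedom of a $t$ copula cannot be chosen independently of the marginal tails if the model is to describe all portfolios.

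### 4.2 Distributions with asymmetric tails

*Asymmetry invisible in univariate tails.* Let $\nu$ be an odd integer and $0<\varepsilon<1$. Let $X=Re(\Phi)$, where $\mathbb P(R>y)=y^{-\nu}$ for $y\ge1$, and $\Phi$ is independent of $R$ with density
$$f_S(\phi)=\frac{1+\varepsilon\cos\{(\nu+2)\phi\}}{2\pi}.$$
Since $\cos^{\nu+1}\phi\,\sin\{(\nu+1)\phi\}/(\nu+1)$ is an antiderivative of the integrand,
$$\int_{-\pi/2}^{\pi/2}\cos^\nu\phi\,\cos\{(\nu+2)\phi\}\,d\phi=0 .$$
Hence, for $|a|=1$ and $y\ge1$, the probability $\mathbb P(a\cdot X>y)$ depends on neither $a$ nor $\varepsilon$. Every linear combination has identical lower and upper tails. This cancellation is the mechanism behind the known counterexamples for integer indices.

The copulas do see the asymmetry. By (4),
$$\lim_{\theta\downarrow0}\alpha_{[0,\theta]}(0)=\log\frac{1+\varepsilon}{1-\varepsilon}.$$

*Skew-normal distribution.* If $f(x)$ is proportional to $e^{-|x|^2/2}\int_{-\infty}^{\delta\cdot x}e^{-z^2/2}dz$, Theorem 4 applies with $\beta=2$ and $\|x\|_K^2=\{|x|^2+(-\delta\cdot x)_+^2\}/2$. For every $\delta\ne0$, some pair of linear combinations has infinite limiting asymmetry.

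### 4.3 The role of the hypotheses

*The last condition in Theorem 3(ii) or (iii) cannot be dropped.* Let $X=Re(\Phi)$, with $\Phi$ uniform and independent of $R$, and let $R$ have a slowly varying tail. Then $\lambda[\psi,\theta]=\theta/\pi$ for $0\le\theta\le\pi$. Conditions (A) and (B) hold, but $X$ has no positive index.

*A half-plane of weights is not enough for Theorem 3.* Let $X=(Z,Z^2)$, where $Z$ has density $e^{-|z|}/2$. For $a=(s,1)$ and small $u$, the event $\{a\cdot X>Q(a,u)\}$ is the union of a right and a left tail event of $Z$. The right one has probability $p(s)u$, where $p(s)=1/(1+e^{-s})$. Therefore
$$\lambda\{(s,1),(s',1)\}=1-|p(s)-p(s')|>0 .$$
All weights in an open half-plane are pairwise tail dependent, although $X$ has moments of all orders.

*Nonnegative weights are not enough for Theorem 2.* Let $X_1,X_2$ be independent with $\mathbb P(X_j>y)\sim2y^{-\nu}$ and $\mathbb P(X_j<-y)\sim y^{-\nu}$. The spectral measure is asymmetric. Yet, for weights with nonnegative entries, (3) gives
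$$\lambda(a,b)=\lambda(-a,-b)=\sum_{j=1}^2\min\left\{\frac{a_j^\nu}{a_1^\nu+a_2^\nu},\frac{b_j^\nu}{b_1^\nu+b_2^\nu}\right\}.$$

## 5 Comparison with existing results

The closest result to Theorem 3 is that of Hult and Lindskog (2002), who state that an elliptical vector is regularly varying exactly when its bivariate margins are tail dependent. Schmidt (2002) derived O-regular variation from tail dependence in the same class. Both rely on the radial representation, which reduces the problem to one distribution on a half-line. Without that structure, the coordinate pairs say nothing about the marginal tails. Theorem 3 uses all pairs of linear combinations and requires no such structure.

The theorems of Basrak et al. (2002) and Boman and Lindskog (2009) start from the probabilities of half-spaces. These data depend linearly on the distribution and already contain the tail index. To conclude regular variation, those theorems need a non-integer index or a restriction on the support. Our data depend nonlinearly on the distribution, through its quantiles, and are unchanged by increasing transformations of each linear combination. The existence of an index is part of the conclusion, and integers are not exceptional.

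Rosco and Joe (2013) and Genest and Nešlehová (2014) study the asymmetry of a single copula. Embrechts, Hofert and Wang (2016) characterize the matrices of tail dependence coefficients of coordinate pairs. These works do not address recovery of the distribution. Banerjee and Deb (2026) use projections to diagnose asymmetry, but through the skewness of individual projections.

Formula (5) belongs to the geometric approach of Nolde (2014) and Nolde and Wadsworth (2022), who compute dependence coefficients from a limit set. Theorem 4 adds the recovery of that set from the tail orders of linear combinations.

## 6 Discussion

Applied to all pairs of linear combinations, the measure of tail asymmetry gives a complete criterion for symmetry in each of the three settings studied here. For heavy tails, the coefficients behind its limit characterize non-degenerate regular variation and determine the limit measure.

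Several questions remain open. We have not proved Theorem 1 for densities with zeros or for singular distributions. Theorem 4 assumes a convex limit set, and we have no counterpart of Theorem 3 for tail orders. The parabola in Section 4.3 shows that a classification based on nonnegative weights would have to include further distributions. Finally, our results concern identification. Estimation through (4) involves rare events, and its accuracy needs separate study.

---

# Supplementary Material

## S1 Proofs

We use three standard facts about the convergence in (2). For the first two see Hult and Lindskog (2006b). The third is the extended continuous mapping theorem (Kallenberg, 2002, Theorem 4.27), applied outside a small ball.

- A sequence $m_k$ is relatively compact if $\limsup_k m_k(|x|>r)$ is finite for every $r>0$ and tends to zero as $r\to\infty$.
- The portmanteau inequalities hold for open and closed sets bounded away from the origin.
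- Let $m_k\to m$, and let $f_k$ be uniformly bounded measurable functions that vanish on a common neighbourhood of the origin. If, for $m$-almost every $x$, $f_k(x_k)\to f(x)$ whenever $x_k\to x$, then $\int f_k\,dm_k\to\int f\,dm$.

In the plane we write $x=\rho e(\phi)$. The two weights in $[\psi,\theta]$ give
$$n(\psi)\cdot x=\rho\sin(\phi-\psi),\qquad -n(\psi+\theta)\cdot x=\rho\sin(\psi+\theta-\phi). \tag{S1}$$
For $0<\theta<\pi/2$, both are positive exactly when $\phi-\psi\in(0,\theta)$ modulo $2\pi$.

### S1.1 Proof of Theorem 1

First let $d=2$. The integrals along lines below are dominated by multiples of $(1+|y|)\bar f(|y|)$, which is integrable over $\mathbb R$.

Let $\ell_\psi$ be the line parallel to $e(\psi)$ that halves the distribution. Let $L_\psi$ be the integral of $f$ along it, and let $x_\psi$ be the barycentre of $f$ on it. Then
$$k_\psi(r)=L_\psi^{-2}f\{x_\psi+re(\psi)/L_\psi\},\qquad r\in\mathbb R,$$
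is a positive probability density. We call a quantity *determined* if it has the same value for $X$ and $X'$.

*Step 1: $k_\psi$ is determined.* Fix $\psi$, abbreviate $e=e(\psi)$, $n=n(\psi)$ and $L=L_\psi$, and write $x_\psi=z_0n+y_0e$. By differentiation under the integral, the map $(\theta,z)\mapsto\mathbb P\{n(\psi+\theta)\cdot X>z\}$ is continuously differentiable near $(0,z_0)$. Its partial derivatives at that point are $-Ly_0$ and $-L$. The implicit function theorem gives
$$Q\{n(\psi+\theta),1/2+v\}=z_0-\theta y_0-v/L+o(|\theta|+|v|).$$

Take $u=(1-\tau\theta)/2$ with $\tau>0$ fixed, and note that $Q(-a,u)=-Q(a,1-u)$. In the coordinates $x=(z_0+\theta\zeta)n+ye$, the event defining $D_{[\psi,\theta]}(u)$ is
$$\frac\tau{2L}+o(1)<\zeta<y-y_0-\frac\tau{2L}+o(1)(1+|y|).$$
By dominated convergence,
$$\lim_{\theta\downarrow0}\theta^{-1}D_{[\psi,\theta]}\{(1-\tau\theta)/2\}=\int(y-y_0-\tau/L)_+f(z_0n+ye)\,dy=\int(r-\tau)_+k_\psi(r)\,dr .$$
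Differentiating twice in $\tau$ determines $k_\psi$ on $(0,\infty)$. Since $k_{\psi+\pi}(r)=k_\psi(-r)$, it is determined everywhere.

*Step 2: the crossings are determined.* Let $a=n(\psi)$ and $b=n(\chi)$ be linearly independent. Let $p$ be the $k_\psi$-probability of the part of $\ell_\psi$ on which $b\cdot x>Q(b,1/2)$. Define $p'$ with the roles of the two lines exchanged.

Lowering $u$ from $1/2$ to $1/2-\delta$ removes from each half-plane a strip of probability $\delta$ and width $O(\delta)$. The two strips meet in a set of probability $O(\delta^2)$. Hence
$$D_{a,b}(1/2)-D_{a,b}(1/2-\delta)=\delta(p+p')+o(\delta).$$
Replacing $b$ by $-b$ changes $p+p'$ into $1-p+p'$, so $p$ is determined. Because $k_\psi>0$, the coordinate $r_{\psi\chi}$ of the point $\ell_\psi\cap\ell_\chi$ on $\ell_\psi$ is determined too.

*Step 3: recovery of $f$.* Computing the density at the crossing point, and its position, from each of the two lines gives
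$$L_\psi^2k_\psi(r_{\psi\chi})=L_\chi^2k_\chi(r_{\chi\psi}),\qquad x_\psi+\frac{r_{\psi\chi}}{L_\psi}e(\psi)=x_\chi+\frac{r_{\chi\psi}}{L_\chi}e(\chi).$$
The first equation determines $L_\psi/L_\chi$. After rescaling $X'$, all the $L_\psi$ therefore agree with those of $X$. The second equation then determines $x_\psi-x_\chi$. After translating $X'$, all the $x_\psi$ agree as well.

The two densities now coincide on every $\ell_\psi$. Each point $x$ lies on such a line, because the continuous function $n(\psi)\cdot x-Q\{n(\psi),1/2\}$ changes sign when $\psi$ increases by $\pi$. This proves the first assertion for $d=2$.

*Step 4: higher dimensions and symmetry.* Orthogonal projections of a regular density onto planes are regular, by dominated convergence. So in every plane $E$ the projections of $X'$ and $X$ differ in law by a scale $c_E$ and a translation.

For any nonzero $a\in E$, $c_E$ is the ratio of the interquartile ranges of $a\cdot X'$ and $a\cdot X$. Any two weights lie in a common plane, so $c_E=c$ is constant. The difference of the medians of $a\cdot X'$ and $c\,a\cdot X$ is linear in $a$ on every plane, and hence has the form $a\cdot x_0$. The Cramér–Wold theorem gives $X'\overset d=cX+x_0$.

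If all the $\alpha_{a,b}$ vanish, apply this with $X'=-X$. Interquartile ranges show that $c=1$, so $X$ is symmetric about $-x_0/2$. The converse follows from Proposition 1(i) and (ii). ∎

### S1.2 Proof of Theorem 2

**Lemma S1.** A measure on $\mathbb R^d\setminus\{0\}$ that is finite outside every neighbourhood of the origin is determined by its orthogonal projections onto planes, restricted to the complement of the origin.

*Proof.* Its restriction to $\{b\cdot x>1\}$ is finite. The Fourier transform of this restriction at $a$ is determined by the projection onto a plane containing $a$ and $b$. These half-spaces cover $\mathbb R^d\setminus\{0\}$. ∎

*Proof of (i).* Choose $y=y(u)$ with $G(y)\sim u$. Since $\mu(a\cdot x>z)=\{h(a)/z\}^\nu$ is continuous and strictly decreasing in $z>0$, we have $Q(a,u)/y\to h(a)$. Hyperplanes that miss the origin are $\mu$-null. Hence
$$D_{a,b}(u)/u\to\mu\{a\cdot x>h(a),\ b\cdot x>h(b)\},$$
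and integration over the radius gives (3). The same argument applies along any sequence of scales $y$ for which (2) holds, with $u=G(y)$.

*Proof of (ii).* First let $d=2$, and put $w(\phi)=h\{n(\phi)\}+h\{-n(\phi)\}$. This function is positive, continuous and $\pi$-periodic. Let $g$ be continuous and $2\pi$-periodic. Insert (S1) into (3) and substitute $\psi=\phi-\theta\xi$. By continuity of $h$, as $\theta\downarrow0$,
$$\begin{aligned}\theta^{-\nu-1}\int_0^{2\pi}g(\psi)\lambda[\psi,\theta]\,d\psi&\to\int g(\phi)\int_0^1\min\left\{\frac\xi{h\{n(\phi)\}},\frac{1-\xi}{h\{-n(\phi)\}}\right\}^\nu d\xi\,S(d\phi)\\&=\frac1{\nu+1}\int g(\phi)\,w(\phi)^{-\nu}S(d\phi).\end{aligned}$$
Taking $g=1$ gives the formula for $\nu$. General $g$ then determines the measure $w^{-\nu}S$.

If $S$ has a positive continuous density, the same calculation without the integral over $\psi$ gives $\lambda[\psi,\theta]\sim\theta^{\nu+1}f_S(\psi)w(\psi)^{-\nu}/(\nu+1)$. This proves (4).

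Suppose that $S'$, with associated functions $h'$ and $w'$, gives the same $\lambda$. Then $S'=\varrho^\nu S$, where $\varrho=w'/w$. Let $M$ be the maximum of $\varrho$ on the support of $S$, attained at $\phi_0$. For every $a$,
$$h'(a)^\nu=\int\{a\cdot e(\phi)\}_+^\nu\,\varrho(\phi)^\nu S(d\phi)\le M^\nu h(a)^\nu .$$
Since $w'(\phi_0)=Mw(\phi_0)$, equality holds for both $a=n(\phi_0)$ and $a=-n(\phi_0)$. Thus
$$\int|\sin(\phi-\phi_0)|^\nu\{M^\nu-\varrho(\phi)^\nu\}\,S(d\phi)=0 .$$
So $\varrho=M$ almost everywhere with respect to $S$ outside $\{\phi_0,\phi_0+\pi\}$. It equals $M$ at those two points by periodicity. Therefore $S'=M^\nu S$, and $M=1$ because both are probability measures.

Now let $d\ge3$, and let $\mu,\mu'$ give the same $\lambda$. Their projections onto a plane $E$ are multiples of non-degenerate measures of the form (2). By the planar case, the indices agree and the projections differ by a factor $c_E$. This factor equals $\{h'(a)/h(a)\}^\nu$ for every nonzero $a\in E$, so it does not depend on $E$. By Lemma S1, $\mu'$ is a multiple of $\mu$, and the normalization gives $\mu'=\mu$.

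*Proof of (iii).* The condition on $\alpha_{a,b}(0)$ says that $\lambda(a,b)=\lambda(-a,-b)$ for all $a,b$. The right side is the function (3) for the reflection of $S$. Now apply (ii). ∎

### S1.3 Proof of Theorem 3

Translation of $X$ affects neither regular variation nor any of the other conditions. In Lemmas S2 and S3 we take $d=2$, assume (A) and (B), and place the origin in the interior of the convex hull of the support of $X$. The continuous function $a\mapsto\mathbb P(a\cdot X>0)$ is then positive on the unit circle. Hence $Q(a,u)>0$ for all unit vectors $a$ when $u$ is small.

**Lemma S2.** We have $G(y)>0$ for all $y$. There are $c_0\in(0,1)$ and $y_0>0$ such that
$$Q\{a,c_0G(y)\}>2y\qquad(|a|=1,\ y\ge y_0). \tag{S2}$$

*Proof.* Choose $N\ge6$ with $4\pi/N<\eta$. Put $a_j=e(2\pi j/N)$, with indices modulo $N$, and $\gamma=\cos(2\pi/N)\in(0,1)$. By (B), there are $\ell\in(0,1)$ and $u_0>0$ such that, for $u\le u_0$, all the quantiles are positive and $D_{a_i,a_j}(u)>\ell u$ whenever $i$ and $j$ are at most two steps apart.

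Since $a_{j-1}+a_{j+1}=2\gamma a_j$, Proposition 1(iii) gives
$$2\gamma\,Q(a_j,\ell u)\ge Q(a_{j-1},u)+Q(a_{j+1},u). \tag{S3}$$
Summing over $j$ shows that $\sum_jQ(a_j,u)$ grows by a factor of at least $1/\gamma$ when $u$ is multiplied by $\ell$. With $M(u)=\max_jQ(a_j,u)$, it follows that
$$M(\ell^iu)\ge\gamma^{-i}M(u)/N\qquad(i\ge1).$$
In particular $X$ is unbounded, so $G>0$.

Inequality (S3) also gives $Q(a_{j+1},\ell u)\ge Q(a_j,u)/2$. Going round the circle, we obtain $\min_jQ(a_j,\ell^Nu)\ge2^{-N}M(u)$.

Every unit vector $a$ equals $sa_j+ta_{j+1}$ for some $j$, with $s,t\ge0$ and $s+t\ge1$. Proposition 1(iii) therefore gives $Q(a,\ell u)\ge\min_jQ(a_j,u)$.

Fix $i$ with $\gamma^{-i}\ge2^{N+2}N$. Combining the last three bounds yields
$$Q(a,\ell^{i+N+1}u)\ge4M(u)\qquad(|a|=1,\ u\le u_0).$$
Finally, $|x|>y$ implies $a_j\cdot x>y/2$ for some $j$. Hence $\mathbb P(a_j\cdot X>y/2)\ge G(y)/N$ for some $j$, and so $M\{G(y)/(2N)\}>y/2$. This proves (S2) with $c_0=\ell^{i+N+1}/(2N)$. ∎

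We record three consequences. First, (S2) implies $G(2y)\ge c_0G(y)$. With $A=\log_2(1/c_0)$, iteration gives
$$G(Ly)\ge c_0L^{-A}G(y)\qquad(L\ge1,\ y\ge y_0). \tag{S4}$$
Second, we trivially have $Q\{a,G(y)\}\le y$ for $|a|=1$. Third, if $y_0\le y<Q(b,u)$ and $|b|=1$, then $G(y)>u$, and so $Q(a,c_0u)>2y$. Consequently, for small $u$,
$$Q(b,u)\le Q(a,c_0u)\qquad(|a|=|b|=1). \tag{S5}$$

**Lemma S3.** Write $\Lambda=\Lambda_{\mathbb R^2}$. For $0<\theta<\pi/2$,
$$\frac12\limsup_{y\to\infty}\frac{G(8y/\theta)}{G(y)}\le\frac{\Lambda(\theta)}\theta\le\frac1{c_0}\liminf_{y\to\infty}\frac{G(4y/\theta)}{G(y)} .$$

*Proof.* By bounded convergence, $u^{-1}\int D_{[\psi,\theta]}(u)\,d\psi\to\Lambda(\theta)$. By Fubini's theorem, the integral is the expected length of the set of $\psi$ for which $X$ lies in the wedge defining $D_{[\psi,\theta]}(u)$.

For $u=G(y)$, all the quantiles are at most $y$. By (S1), a point with $\rho>8y/\theta$ lies in the wedge whenever $\phi-\psi\in(\theta/4,3\theta/4)$. The integral is therefore at least $(\theta/2)G(8y/\theta)$.

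For $u=c_0G(y)$, all the quantiles exceed $2y$. Membership then requires $\phi-\psi\in(0,\theta)$ and, on adding the two inequalities, $\rho\theta>4y$. The integral is therefore at most $\theta G(4y/\theta)$. ∎

The next lemma describes thin wedges under a converging sequence of measures.

**Lemma S4.** Let $m_k\to m$ on $\mathbb R^2\setminus\{0\}$, let $0<\theta_k\to0$, and fix $s>0$. Let $p_k,p$ be measurable functions on the unit circle with $0<c_1\le p_k\le c_2$. Suppose that, for $m$-almost every $\rho e(\phi)$,
$$p_k(a_k)\to p(a)\quad\text{whenever}\quad a_k\to a\in\{n(\phi),-n(\phi)\}.$$
Let $V_k(\psi)$ be the set of $x$ such that $a\cdot x>\theta_kp_k(a)$ for both weights $a$ in $[\psi,s\theta_k]$. Put $w(\phi)=p\{n(\phi)\}+p\{-n(\phi)\}$. Then, for every continuous $2\pi$-periodic $g$,
$$\frac1{\theta_k}\int_0^{2\pi}g(\psi)\,m_k\{V_k(\psi)\}\,d\psi\to\int g(\phi)\{s-w(\phi)/\rho\}_+\,dm .$$

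*Proof.* By (S1) and Fubini's theorem, for large $k$ the left side is $\int f_k\,dm_k$, where
$$f_k(x)=\int_0^sg(\phi-\theta_k\xi)\,\mathbf 1\{x\in V_k(\phi-\theta_k\xi)\}\,d\xi .$$
These functions are uniformly bounded and vanish for $\rho\le c_1/s$.

Let $x_k\to x$, where $x$ satisfies the hypothesis. Except for at most two values of $\xi$, the indicator at $x_k$ converges to that of
$$p\{n(\phi)\}/\rho<\xi<s-p\{-n(\phi)\}/\rho .$$
So $f_k(x_k)\to g(\phi)\{s-w(\phi)/\rho\}_+$. The extended continuous mapping theorem completes the proof. ∎

**(i) implies (ii).** By (3), $\lambda$ exists and is continuous on pairs of unit vectors. It equals one on the diagonal, so uniform continuity gives (B). Regular variation gives finite moments of orders below $\nu$.

**(ii) implies (iii).** Work with the projection of $X$ onto a plane. For $L>1$ we have $\liminf_yG(Ly)/G(y)\le L^{-p}$, since otherwise iteration would contradict $y^pG(y)\to0$. Lemma S3 now gives $\Lambda(\theta)/\theta\le c_0^{-1}(\theta/4)^p$.

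**(iii) implies (i).** We take $d=2$ in Steps 1–5, with the origin placed as above.

*Step 1: compactness.* By Lemma S3 and (iii),
$$\lim_{L\to\infty}\limsup_{y\to\infty}G(Ly)/G(y)=0 . \tag{S6}$$
Together with (S4), this shows that every sequence $\mu_{y_k}$ with $y_k\to\infty$ is relatively compact.

Fix $t>0$. By (S6), there is $L$ such that $G(Ly)\le tG(y)\le c_0G(y/L)$ for all large $y$. Hence
$$2/L\le Q\{a,tG(y)\}/y\le L\qquad(|a|=1,\ y\text{ large}). \tag{S7}$$

Now let $T_k\to\infty$ be any sequence along which $\mu_{T_k}$ converges, and call the limit $\mu$. It is nonzero, since $\mu(|x|\ge1)\ge1$. We shall show that $\mu$ has the form (2).

*Step 2: a second scale.* Put
$$\epsilon(\theta,u)=\int_0^{2\pi}\bigl|u^{-1}D_{[\psi,\theta]}(u)-\lambda[\psi,\theta]\bigr|\,d\psi .$$
For fixed $\theta$, this tends to zero as $u\downarrow0$. Enumerate the positive rationals as $s_1,s_2,\ldots$. For each integer $j\ge1$, choose $Y_j\ge\max(j,y_0)$ so large that
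$$\epsilon(s_i/j,u)\le j^{-A-2}\qquad\text{for all } i\le j\text{ and } u\le jG(Y_j).$$
Choose integers $j_k\to\infty$ slowly enough that $T_k\ge j_kY_{j_k}$ for all large $k$. Set
$$\theta_k=1/j_k,\qquad y_k=\theta_kT_k,\qquad \delta_k=\theta_kG(T_k)/G(y_k).$$
Then $y_k\to\infty$, and (S4) gives $\delta_k\ge c_0\theta_k^{A+1}$. Therefore, for every rational $s>0$ and every $t>0$,
$$\epsilon\{s\theta_k,tG(y_k)\}=o(\delta_k). \tag{S8}$$
Passing to a subsequence, we may also assume that $\mu_{y_k}\to\mu^0$.

*Step 3: quantiles at the second scale.* For unit vectors $a$ and $t>0$, define
$$q(a,t)=\inf\{z>0:\mu^0(a\cdot x>z)\le t\}.$$
This function is jointly measurable, and it is nonincreasing and right-continuous in $t$. We claim that, if $q(a,\cdot)$ is continuous at $t$, then
$$Q\{a_k,tG(y_k)\}/y_k\to q(a,t)\qquad\text{whenever unit vectors } a_k\to a. \tag{S9}$$

To see this, note that the image of $\mu_{y_k}$ under $x\mapsto a_k\cdot x$ converges to the image of $\mu^0$ under $x\mapsto a\cdot x$. If $0<z<q(a,t)$, then $\mu^0(a\cdot x>z)>t$. If $z>q(a,t)$, continuity at $t$ gives $\mu^0(a\cdot x\ge z)<t$. The portmanteau inequalities now yield (S9).

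Each $q(a,\cdot)$ has at most countably many discontinuities. By monotonicity, (S7) and (S5), it follows that
$$0<q(b,t)\le q(a,t')<\infty\qquad(0<t'<c_0t,\ |a|=|b|=1). \tag{S10}$$
Fubini's theorem shows that almost every $t$ has the following property: for $\mu$-almost every $\rho e(\phi)$, both functions $q\{\pm n(\phi),\cdot\}$ are continuous at $t$. Choose a countable dense set $\mathcal T\subset(0,\infty)$ of such $t$, and put
$$w(\phi,t)=q\{n(\phi),t\}+q\{-n(\phi),t\}.$$

*Step 4: homogeneity of $\mu$.* Fix $t\in\mathcal T$ and a rational $s>0$. By (S7) and (S9), Lemma S4 applies with $m_k=\mu_{T_k}$ and $p_k(a)=Q\{a,tG(y_k)\}/y_k$. With these choices,
$$D_{[\psi,s\theta_k]}\{tG(y_k)\}=G(T_k)\,\mu_{T_k}\{V_k(\psi)\}.$$
Using (S8), we obtain
$$\frac1t\int g(\phi)\{s-w(\phi,t)/\rho\}_+\,d\mu=\lim_{k\to\infty}\frac1{\delta_k}\int_0^{2\pi}g(\psi)\lambda[\psi,s\theta_k]\,d\psi . \tag{S11}$$
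The right side does not depend on $t$.

Disintegrate $\mu$ as $\mu_\phi(d\rho)\,\sigma(d\phi)$, where $\sigma$ is a finite measure equivalent to the angular marginal of $\mu$. For $\sigma$-almost every $\phi$, the function $H_\phi(z)=\mu_\phi\{(z,\infty)\}$ is finite for $z>0$ and not identically zero. Moreover,
$$\int\{s-w/\rho\}_+\,\mu_\phi(d\rho)=\int_0^sH_\phi(w/z)\,dz .$$
In (S11), $g$ is arbitrary, while $s$ and $t$ range over countable dense sets. So, for $\sigma$-almost every $\phi$, the function $s\mapsto t^{-1}\int_0^sH_\phi\{w(\phi,t)/z\}\,dz$ is the same for all $t\in\mathcal T$. Differentiation and right-continuity of $H_\phi$ show that
$$H_\phi\{w(\phi,t)z\}/t\quad\text{does not depend on } t\in\mathcal T,\ \text{for every } z>0 .$$

Fix such a $\phi$. For $t<t'$ in $\mathcal T$, put $c=w(\phi,t)/w(\phi,t')\ge1$. Then
$$H_\phi(cz)=(t/t')H_\phi(z)\qquad(z>0). \tag{S12}$$
Since $H_\phi$ is nonincreasing and not identically zero, this forces $c>1$ and $H_\phi>0$ everywhere. Iteration of (S12) gives
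$$\nu(\phi):=\lim_{z\to\infty}\frac{-\log H_\phi(z)}{\log z}=\frac{\log(t'/t)}{\log c}\in(0,\infty).$$
The limit does not involve $t$ or $t'$. Hence $w(\phi,t)$ is a constant multiple of $t^{-1/\nu(\phi)}$ on $\mathcal T$. Equation (S12) now reads $H_\phi(cz)=c^{-\nu(\phi)}H_\phi(z)$ for a dense set of $c>1$. By right-continuity,
$$H_\phi(z)=H_\phi(1)z^{-\nu(\phi)}.$$

For two such directions, (S10) gives $w(\phi,t)\le w(\phi',t')$ whenever $t'<c_0t$. Let $t,t'\downarrow0$ in $\mathcal T$ with $c_0t/2<t'<c_0t$. This gives $\nu(\phi)\ge\nu(\phi')$. By symmetry, $\nu(\phi)$ is a constant $\nu$.

Thus $\mu$ is homogeneous of index $\nu$. It puts no mass on the unit circle, so $\mu(|x|>1)=1$ and $\mu$ has the form (2). By (S2), $\mu(a\cdot x\ge2)\ge c_0$ for every unit vector $a$. Its spectral measure is therefore non-degenerate.

*Step 5: uniqueness of the limit.* Apply the proof of Theorem 2(i) along $u=G(T_k)$. Since the limit in (A) exists, $\lambda$ is given by (3) with the index and spectral measure of $\mu$. By Theorem 2(ii), all subsequential limits of $\mu_y$ coincide. Relative compactness gives (2).

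*Step 6: higher dimensions.* By Steps 1–5, the projection $X_E$ of $X$ onto any plane $E$ is regularly varying with a non-degenerate spectral measure.

Put $V(y)=\mathbb P(X_1>y)$. Using a plane that contains $a$ and the first coordinate vector, we see that $V$ is regularly varying with some index $-\nu<0$. We also see that $\mathbb P(a\cdot X>y)/V(y)$ has a finite positive limit for every $a$. It follows that $\mathbb P(X_E/y\in\cdot)/V(y)$ converges for every $E$. In addition,
$$G(y)\le\sum_{j=1}^d\mathbb P(|X_j|>y/\sqrt d)=O\{V(y)\}.$$
The measures $\mathbb P(X/y\in\cdot)/V(y)$ are therefore relatively compact as $y\to\infty$. All their limit points have the same planar projections, and so coincide by Lemma S1.

The limit is homogeneous of index $\nu$, because $V$ is regularly varying. It gives positive mass to every set $\{a\cdot x>1\}$. Normalizing it proves (i). ∎

### S1.4 Proof of Theorem 4

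Write $h=h_K$. Let $B$ be a closed convex set with nonempty interior that does not contain the origin, and put $\tau_B=\min_{x\in B}\|x\|_K$. Then
$$y^{-\beta}\log\mathbb P(X\in yB)\to-\tau_B^\beta .$$
The upper bound follows by integrating $f$ over $\{\|x\|_K\ge y\tau_B\}$. The lower bound follows by integrating over $y$ times a small ball in $B$ near a minimizer.

Applied to half-spaces, this gives $Q(a,u)\sim h(a)\{\log(1/u)\}^{1/\beta}$. Applied to dilations of $B=\{a\cdot x\ge h(a),\ b\cdot x\ge h(b)\}$, it then gives $\kappa(a,b)=\tau_B^\beta$. By the separation theorem, $\tau K$ misses $B$ exactly when $\tau h(sa+tb)<sh(a)+th(b)$ for some $s,t\ge0$. This proves (5).

For unit vectors at angle $\pi-\theta$ and $s+t=1$, we have $|sa+tb|\ge\sin(\theta/2)$, with equality at $s=t$. Since $h$ is comparable to the Euclidean norm, $\kappa(a,b)$ is of exact order $\theta^{-\beta}$ as $\theta\downarrow0$. So $\beta$ is determined.

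Now suppose that another support function $h'$ gives the same maxima in (5). It suffices to show that $h'/h$ is constant in each plane. Work in one plane, and rescale so that $\min h'/h=1$ there. Let $Z=\{a\ne0:h'(a)=h(a)\}$. This set is nonempty and relatively closed. We show that it is open.

Fix $c\in Z$. Choose $x$ in the projection of $K$ onto the plane with $c\cdot x=h(c)$. Take any $a$ with $0<a\cdot x<h(a)$, and put $\tau=h(a)/(a\cdot x)>1$. The function $b\mapsto\tau\,b\cdot x-h(b)$ is positive at $c$ and negative at $-a$. So it vanishes at some direction $b$ strictly between them. After rescaling $c$, we have $c=sa+tb$ with $s,t>0$ and $s+t=1$.

For all $s',t'\ge0$,
$$h(s'a+t'b)\ge(s'a+t'b)\cdot x=\{s'h(a)+t'h(b)\}/\tau .$$
The maximal ratio in (5) is therefore at most $\tau$ for $h$, and hence also for $h'$. Thus
$$\tau\ge\frac{sh'(a)+th'(b)}{h'(c)}\ge\frac{sh(a)+th(b)}{h(c)}=\tau ,$$
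and $a\in Z$.

The remaining weights with $a\cdot x>0$ satisfy $a\cdot x=h(a)$. They form a convex cone on which $h$ is linear, and its boundary rays belong to $Z$ by closedness. Subadditivity of $h'$ gives $h'\le h$ on this cone. So $Z$ contains the open half-plane $\{a\cdot x>0\}$, which contains $c$. By connectedness, $h'=h$ on the plane. Hence $K$ is determined up to a dilation.

Finally, $(a,b)\mapsto\kappa(-a,-b)$ is the function (5) for $-K$. It coincides with $\kappa$ exactly when $-K$ is a dilation of $K$, that is, when $K=-K$. Otherwise some pair has $\kappa(a,b)<\kappa(-a,-b)$. For that pair,
$$\alpha_{a,b}(u)\sim\{\kappa(-a,-b)-\kappa(a,b)\}\log(1/u)\to\infty .\qquad∎$$
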